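\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dK}{\mathbb{K}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\de}{\mathrm{e}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\hT}{\widehat{T}_n}
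\newcommand{\tT}{\widetilde{T}_n}
\newcommand{\hZ}{\widehat{Z}_n}
\newcommand{\OP}{O_{\dP}}
\newcommand{\oP}{o_{\dP}}
\newcommand{\nus}{\nu_{\mathrm{s}}}
\newcommand{\cvgl}{\overset{\mathcal{D}}{\longrightarrow}}
\newcommand{\cvgp}{\overset{\dP}{\longrightarrow}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[Moments needed by the Bickel-Rosenblatt test]
{On the moments needed by the Bickel-Rosenblatt test for autoregressive residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Bickel-Rosenblatt statistic of the least-squares residuals of an
autoregression is known to be asymptotically Gaussian, for several
configurations of the roots, when the noise has four moments (slightly more
than two in the explosive case). We determine how far these conditions can be
lowered. The noise has a smooth symmetric density, with a nondegenerate mode at
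the origin for the negative results. The process starts from zero, the kernel
and the weight have compact support, and the bandwidth is of order
$n^{-\kappa}$ with $0<\kappa<1/2$. For stable processes of any order, the
critical moment exponent is $1-\kappa/2$. The counterexample has a lacunary
tail, whereas all Pareto-type tails are harmless. For a first-order process
with a unit root and a noise having some finite moment, the usual Gaussian
limit holds if and only if $\dP(|\eps_1|>x)=o(x^{-\nu})$, where
$\nu=4/(2+\kappa)$ for the root $1$ and $\nu=8/(6+\kappa)$ for the root $-1$.
Under a Pareto-type tail of smaller index, the true density is rejected with
probability tending to one. For purely explosive processes, a condition weaker
than a logarithmic moment is sufficient. It is also necessary for first-order
processes such that $\dP(\ln|\eps_1|>x)=o(1/x)$.
\end{abstract}

\maketitle

\section{Introduction and Motivations}

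The noise of a time series is not observed, so a test on its distribution has
to be run on residuals. One then needs to know when the critical values of the
independent and identically distributed (i.i.d.) case remain correct. For the
$L^2$ statistic of Bickel and Rosenblatt \cite{BR}, this question was taken up
in 2002 by Lee and Na \cite{LN} for first-order autoregressions. Horv\'ath and
Zitikis \cite{HZ} considered other norms in 2004, Bachmann and Dette \cite{BD}
studied fixed alternatives in 2005, and nonlinear models were treated in
\cite{CS,KSK}. The work closest to ours is that of Lagnoux, Nguyen and Pro\"ia
\cite{LNP}. They obtain the i.i.d.\ limit for stable processes of any order and
for the unit root $-1$ under four moments, and for purely explosive processes
under slightly more than two. For the unit root $1$ and the usual kernels, they
prove tightness under four moments.

As far as we know, the existing results on this statistic for autoregressive
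residuals all require a finite variance. More is known about neighboring
questions. When the noise is attracted to an $\alpha$-stable law, the
least-squares estimator is described by Davis and Resnick \cite{DR} in the
stationary case and by Chan and Tran \cite{CT} for the random walk, and
Bouhaddioui and Ghoudi \cite{BG} study residual empirical processes. The
residual empirical process of an explosive autoregression is treated by Koul
and Levental \cite{KL}. Lee and Wei \cite{LW} show that, with a finite
variance, $1$ is the only unit root that affects this process. Since heavy
tails are known to speed up least squares in the stationary case, one could
expect the moment conditions of \cite{LNP} to be removable.

We show that they can be lowered a great deal but not removed, and we locate
the boundary. For a smooth symmetric noise and a bandwidth of order $n^{-1/4}$,
under the assumptions of Section \ref{SecHyp}, the critical moment exponent is
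$7/8$ for stable processes. For first-order processes it is $32/25$ at the root
$-1$ and $16/9$ at the root $1$. In the explosive case the boundary lies on a
logarithmic scale. Section \ref{SecMain} contains the statements, and Section
\ref{SecTest} their consequences for the level of the test. In Appendix
\ref{AppA} we study the estimator without moments and we expand the statistic.
The theorems are proved in Appendix \ref{AppB}.

Let us now describe the model. For $t\geq1$, let
\begin{equation*}
X_t=\theta^T\Phi_{t-1}+\eps_t,\qquad
\Phi_t=(X_t,\ldots,X_{t-p+1})^T,\qquad \Phi_0=0,
\end{equation*}
where $\theta\in\dR^p$ and $(\eps_t)$ is i.i.d.\ with density $f$. Equivalently
$\Phi_t=C_\theta\Phi_{t-1}+\eps_te_1$, where $C_\theta$ is the companion matrix
and $e_1=(1,0,\ldots,0)^T$. The process is \emph{stable} if all eigenvalues of
$C_\theta$ have modulus less than $1$, and \emph{purely explosive} if they all
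have modulus greater than $1$. The \emph{unstable case} will mean $p=1$ and
$\theta=\pm1$. The estimator and the residuals are
\begin{equation*}
\widehat\theta_n=\Big(\sum_{t=1}^n\Phi_{t-1}\Phi_{t-1}^T\Big)^{-1}
\sum_{t=1}^n\Phi_{t-1}X_t,\qquad
\widehat\eps_t=X_t-\widehat\theta_n^{\,T}\Phi_{t-1}.
\end{equation*}
Given a kernel $\dK$, a bandwidth $h=h_n$ and a weight $a$, put
$\dK_h=h^{-1}\dK(\cdot/h)$ and
$\widehat f_n=n^{-1}\sum_t\dK_h(\cdot-\widehat\eps_t)$. The two versions of the
statistic are
\begin{equation*}
\hT=nh\int_\dR(\widehat f_n-\dK_h*f)^2\,a
\qquad\text{and}\qquad
\tT=nh\int_\dR(\widehat f_n-f)^2\,a .
\end{equation*}
If $T_n$ denotes $\hT$ computed from the noise itself, it is classical
\cite{BR,Hall} that
\begin{equation}\label{IID}
\frac{T_n-\mu}{\sqrt h}\cvgl\cN(0,\tau^2),
\end{equation}
where
\begin{equation*}
\mu=\int_\dR fa\int_\dR\dK^2,\qquad
\tau^2=2\int_\dR f^2a^2\int_\dR\Big(\int_\dR\dK(t)\dK(t+s)\dd t\Big)^2\dd s .
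\end{equation*}
This needs no moment. We ask for which tails it remains true that
\begin{equation}\label{CLT}
\hZ=\frac{\hT-\mu}{\sqrt h}\cvgl\cN(0,\tau^2).
\end{equation}

\medskip
\noindent\textbf{Notation.} We write $\hu=\widehat\theta_n-\theta$ and
$d_t=\widehat\eps_t-\eps_t=-\hu^{\,T}\Phi_{t-1}$. Sums over $t$ run from $1$ to
$n$ unless otherwise stated. The positive constants $c$ and $C$ do not depend
on $n$ and may change from line to line. ``With high probability'' means with
probability tending to one.

\section{The Bickel-Rosenblatt statistic under heavy tails}\label{SecMain}

\subsection{Assumptions}\label{SecHyp}

The first two assumptions are in force throughout.
\begin{itemize}
\item[(A1)] The density $f$ is positive, even, bounded and twice continuously
differentiable, and $f''$ is bounded.
\item[(A2)] The kernel $\dK$ is a bounded probability density supported in
$[-1,1]$, and $\int|\dK(x+\delta)-\dK(x)|\dd x\leq C|\delta|$ for all $\delta$.
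The weight $a\geq0$ is measurable, bounded, compactly supported, and bounded
away from zero near the origin. The bandwidth is $h=h_0n^{-\kappa}$ with
$0<\kappa<1/2$.
\end{itemize}
The third one only serves for negative results. It ensures that errors in the
residuals are visible on the support of $a$.
\begin{itemize}
\item[(A3)] We have $f''(0)<0$, and $f(x)<f(0)$ for all $x\neq0$.
\end{itemize}
The Gaussian and Student densities satisfy (A1) and (A3). We shall consider the
following tail conditions, as $x\to+\infty$:
\begin{align}
&x^\nu\,\dP(|\eps_1|>x)\longrightarrow0,\tag{T$_\nu$}\\
&x^\alpha\,\dP(|\eps_1|>x)\longrightarrow c_0\in(0,+\infty),\tag{P$_\alpha$}\\
&\int_x^{x^2}\dP(\ln|\eps_1|>y)\dd y\longrightarrow0.\tag{T$_{\ln}$}
\end{align}
A finite moment of order $\nu$ implies (T$_\nu$), which implies that all
moments of smaller positive order are finite. The critical exponents are
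\begin{equation*}
\nus=1-\frac\kappa2,\qquad \nu_{-1}=\frac{8}{6+\kappa},\qquad
\nu_{1}=\frac{4}{2+\kappa},
\end{equation*}
and they satisfy $\nus<1<\nu_{-1}<\nu_1<2$.

\subsection{Asymptotic behaviors}

\begin{thm}[Stable case]\label{ThmS}
Let the process be stable, of any order $p\geq1$.
\begin{itemize}
\item[(i)] The convergence \eqref{CLT} holds under \textup{(T$_{\nus}$)}. It
also holds under \textup{(P$_\alpha$)}, for every $\alpha>0$.
\item[(ii)] There is a density satisfying \textup{(A1)}, \textup{(A3)} and
$\dP(|\eps_1|>x)=O(x^{-\nus})$ for which \eqref{CLT} fails.
\item[(iii)] There is a density satisfying \textup{(A1)} and \textup{(A3)},
with finite moments of all orders $0<\nu<\nus$, for which $\hZ\cvgp+\infty$
along a subsequence.
\end{itemize}
The densities in \textup{(ii)} and \textup{(iii)} depend on $\kappa$ only.
\end{thm}
\begin{proof}
See Section \ref{SecS}.
\end{proof}

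\begin{rem}
By (i), the threshold $\nus$ cannot be seen on Student or $\alpha$-stable
noises. The counterexamples are Gaussian variables perturbed by rare shocks,
whose possible sizes form a very sparse sequence.
\end{rem}

\begin{thm}[Purely explosive case]\label{ThmE}
Let the process be purely explosive, of any order $p\geq1$. Then \eqref{CLT}
holds under \textup{(T$_{\ln}$)}. Conversely, if $p=1$ and
$\dP(\ln|\eps_1|>x)=o(1/x)$, then \eqref{CLT} implies \textup{(T$_{\ln}$)}.
\end{thm}
\begin{proof}
See Section \ref{SecE}.
\end{proof}

\begin{rem}
The classical condition $\dE[\ln^+|\eps_1|]<+\infty$ of explosive
autoregression implies (T$_{\ln}$), but it is not necessary. For $p=1$, the
convergence holds if $\dP(\ln|\eps_1|>x)\sim1/(x\ln x\ln\ln x)$, and it fails
if $\dP(\ln|\eps_1|>x)\sim1/(x\ln x)$.
\end{rem}

\begin{thm}[Unstable case]\label{ThmU}
Let $p=1$ and $\theta=\pm1$. Then \eqref{CLT} holds under
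\textup{(T$_{\nu_\theta}$)}. Conversely, if \textup{(A3)} holds and the noise
has a finite moment of some positive order, then \eqref{CLT} implies
\textup{(T$_{\nu_\theta}$)}.
\end{thm}
\begin{proof}
See Section \ref{SecU}.
\end{proof}

We can also describe what happens below these two thresholds. Under
(P$_\alpha$) with $\alpha<2$, it is known \cite{Res,CT} that
\begin{equation}\label{FCLT}
\Big(n^{-1/\alpha}\sum_{t\leq[n\,\cdot]}\eps_t,\ n^{-2/\alpha}\sum_t\eps_t^2\Big)
\cvgl(\cS,[\cS])\quad\text{in }D([0,1])\times\dR,
\end{equation}
where $\cS$ is a symmetric $\alpha$-stable L\'evy process and $[\cS]$ is the
sum of its squared jumps on $[0,1]$. Put $\cQ=\frac12(\cS(1)^2-[\cS])$,
$\cL=\int_0^1\cS$ and $\cW=\int_0^1\cS^2$.

\begin{prop}[Below the threshold]\label{PropU}
Let $p=1$ and $\theta=\pm1$, and assume \textup{(A3)} and
\textup{(P$_\alpha$)} with $0<\alpha<\nu_\theta$. Then $\hZ\cvgp+\infty$. If
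moreover $\alpha>1$, then
\begin{align*}
\frac{\hT-\mu}{h\,n^{2/\alpha-1}}&\cvgl
\Big(\frac{\cQ\cL}{\cW}\Big)^2\int_\dR(f')^2a&&\text{for }\theta=1,\\
\frac{\hT-\mu}{h\,n^{4/\alpha-3}}&\cvgl
\Big(\frac{\cQ^2}{2\cW}\Big)^2\int_\dR(f'')^2a&&\text{for }\theta=-1.
\end{align*}
\end{prop}
\begin{proof}
See Section \ref{SecU}.
\end{proof}

\begin{rem}\label{RemTilde}
If $\int x\dK(x)\dd x=0$ and $\kappa>2/9$, all these results hold with $\tT$ in
place of $\hT$. This is proved in Section \ref{SecTilde}.
\end{rem}

\begin{rem}
Here is an informal reading of the exponents. The statistic reacts to
deformations of the density of size
\begin{equation*}
\rho_n=n^{-1/2}h^{-1/4}\asymp n^{-1/2+\kappa/4}.
\end{equation*}
With a tail of order $x^{-\nu}$, a unit root moves a typical residual by about
$n^{1/\nu-1}$. For $\theta=1$ these errors keep their sign over long stretches
and translate the density. For $\theta=-1$ they alternate, and only their
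square matters. In the stable case $\hu$ can be of order $n^{-1/2}$. It then
spoils the residuals that follow a shock of size $\sqrt n$, whose proportion is
$n^{-\nu/2}$. The exponents $\nu_1$, $\nu_{-1}$ and $\nus$ are those for which
$n^{1/\nu-1}$, $n^{2/\nu-2}$ and $n^{-\nu/2}$, respectively, are of order
$\rho_n$.
\end{rem}

\begin{rem}[Beyond the results of Lagnoux, Nguyen and Pro\"ia]
In the stable and unstable cases, \cite{LNP} requires four moments and
$\kappa<1/4$, and the proofs expand the kernel around the true noise. Near our
thresholds the errors $d_t$ need not be small compared with $h$. For instance,
if $\theta=-1$, $\kappa>2/9$ and $\alpha$ is slightly above $\nu_{-1}$, their
order $n^{1/\alpha-1}$ exceeds $h$, and yet \eqref{CLT} holds. We therefore
compare the residuals with another i.i.d.\ sample, built conditionally on the
large shocks. Our results also show that the root $-1$, which has no effect
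under four moments, has a threshold of its own.

There is one disagreement. Assumption (A2) allows kernels such as
$2x\ind_{[0,1]}(x)$. For such a kernel, $\theta=1$ and a finite variance,
Theorem \ref{ThmU} gives a Gaussian limit, whereas a non-Gaussian one is stated
in \cite{LNP}. The Taylor expansion used there is not valid across a jump of
the kernel.
\end{rem}

Our positive results do not contain those of \cite{LNP}, which allow an
asymmetric noise, a random initial vector, and kernels and weights with
unbounded support. We do not treat unit roots of higher-order processes, nor
processes with roots of several kinds.

\section{The level of the goodness-of-fit test}\label{SecTest}

To test a density $f_0$, the procedure of \cite{LNP} uses the weight
$a=\ind_{[-\delta,\delta]}/f_0$ and computes $\tT$ with $f_0$ in place of $f$.
It rejects at level $\alpha_0$ when $(\tT-\mu)/(\tau\sqrt h)$ exceeds the
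$(1-\alpha_0)$-quantile of $\cN(0,1)$.

\begin{prop}[Asymptotic level]
Let $f=f_0$ satisfy \textup{(A1)}, \textup{(A3)} and \textup{(P$_\alpha$)} for
some $\alpha>0$. Let the kernel and the bandwidth be as in \textup{(A2)}, with
$\int x\dK(x)\dd x=0$ and $\kappa>2/9$. The probability of rejection tends to
$\alpha_0$ for stable and for purely explosive processes. For $p=1$ and
$\theta=\pm1$, it tends to $\alpha_0$ if $\alpha>\nu_\theta$ and to $1$ if
$\alpha<\nu_\theta$.
\end{prop}
\begin{proof}
The weight satisfies (A2), so Theorems \ref{ThmS}, \ref{ThmE} and \ref{ThmU}
and Proposition \ref{PropU} apply to $\tT$, by Remark \ref{RemTilde}.
\end{proof}

Table \ref{Tab} gives these limits for three Student laws.

\begin{table}[h]
\centering
\begin{tabular}{|c|cccc|}
\hline
$f=f_0$ & stable & purely explosive & $\theta=-1$ & $\theta=1$\\
\hline
$t(2)$ & $\alpha_0$ & $\alpha_0$ & $\alpha_0$ & $\alpha_0$\\
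$t(3/2)$ & $\alpha_0$ & $\alpha_0$ & $\alpha_0$ & $1$\\
Cauchy & $\alpha_0$ & $\alpha_0$ & $1$ & $1$\\
\hline
\end{tabular}\medskip
\caption{Limiting probability of rejecting the true density, for $\kappa=1/4$.}
\label{Tab}
\end{table}

\appendix

\section{Intermediate results}\label{AppA}

\subsection{The least-squares estimator without moments}

We condition on the absolute values of a symmetric sample and use
exchangeability, as in \cite{Efron,DuRoy}. Let $\zeta_1,\ldots,\zeta_n$ be
i.i.d.\ and symmetric, let $\Sigma^2=\sum_t\zeta_t^2$, and let $\cM$ be
generated by the order statistics of the $|\zeta_t|$. Given $\cM$, the moduli
are in uniformly random order and the signs are independent and uniform. Hence,
for real coefficients $c_{st}$,
\begin{equation}\label{Sym}
\dE[\zeta_t^2\mid\cM]=\frac{\Sigma^2}{n},\qquad
\dE\Big[\Big(\sum_{s<t}c_{st}\zeta_s\zeta_t\Big)^2\,\Big|\,\cM\Big]
\leq\frac{\Sigma^4}{n(n-1)}\sum_{s<t}c_{st}^2 .
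\end{equation}
Put $\pi_j=C_\theta^je_1$. The vectors $\pi_0,\ldots,\pi_{p-1}$ form a
triangular basis of $\dR^p$.

\begin{prop}[Stable case]\label{LSS}
Let the process be stable, $G_n=\sum_t\Phi_{t-1}\Phi_{t-1}^T$ and
$\Sigma^2=\sum_t\eps_t^2$. Then $G_n/\Sigma^2$ converges in probability to the
positive definite matrix $\Gamma=\sum_{j\geq0}\pi_j\pi_j^T$, and
$\hu=\OP(n^{-1/2})$.
\end{prop}
\begin{proof}
We have $\Phi_t=\sum_{s\leq t}\pi_{t-s}\eps_s$, with $|\pi_j|\leq Cq^j$ for
some $q<1$. Thus $G_n=\sum_{s,t}c_{st}\eps_s\eps_t$, where the matrices
$c_{st}$ satisfy $|c_{st}|\leq Cq^{|s-t|}$ and $|c_{tt}-\Gamma|\leq Cq^{n-t}$.
By \eqref{Sym}, $G_n=\Sigma^2(\Gamma+\OP(n^{-1/2}))$. Likewise
$G_n\hu=\sum_{s<t}\pi_{t-1-s}\eps_s\eps_t=\OP(\Sigma^2n^{-1/2})$.
\end{proof}

For the unstable case, let $S_t=\zeta_1+\cdots+\zeta_t$, let $\zeta_{(2)}$ be
the second largest of the $|\zeta_t|$, and put
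\begin{equation*}
Q=\sum_tS_{t-1}\zeta_t=\frac{S_n^2-\Sigma^2}{2},\qquad
L=\sum_tS_{t-1},\qquad W=\sum_tS_{t-1}^2 .
\end{equation*}

\begin{prop}[Unstable case]\label{LSU}
The following hold for all large $n$.
\begin{itemize}
\item[(i)] For each $\delta>0$ there is a constant $R$ such that, given $\cM$,
with probability at least $1-\delta$,
\begin{equation}\label{Good}
\max_{t\leq n}S_t^2\leq R\,\Sigma^2\qquad\text{and}\qquad W\geq n\Sigma^2/R .
\end{equation}
\item[(ii)] If the law of $\zeta_1$ is continuous then, given $\cM$, we have
$|QL|\geq c\,n\,\zeta_{(2)}\Sigma^2$ with probability at least $c$.
\end{itemize}
\end{prop}
\begin{proof}
(i) The first bound follows from Kolmogorov's inequality, given the moduli. For
the second, let $m=\lceil rn\rceil$ with $r>0$ small, and write
\begin{equation*}
4W\geq V=\sum_{j=0}^{n-1-m}(S_{j+m}-S_j)^2=\sum_{s,t}c_{st}\zeta_s\zeta_t .
\end{equation*}
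Here $0\leq c_{st}\leq m\ind_{\{|s-t|<m\}}$, and $c_{tt}=m$ for
$m\leq t\leq n-m$. By \eqref{Sym},
$\dE[\,|V-m\Sigma^2|\mid\cM]\leq Cm\Sigma^2\sqrt{m/n}$. So
$W\geq rn\Sigma^2/8$ with conditional probability at least $1-C\sqrt r$.

(ii) We have $Q=\sum_{s<t}\zeta_s\zeta_t$ and $L=\sum_t(n-t)\zeta_t$. Given the
moduli, $QL$ is a polynomial of degree three in the signs, whose part of degree
one is
\begin{equation*}
\sum_s\zeta_sB_s,\qquad B_s=\sum_{t\neq s}(n-t)\zeta_t^2 .
\end{equation*}
Its $L^2$ norm is therefore at least $\zeta_{(2)}B_\sigma$, where $\sigma$ is
the position of the second largest modulus. Now $0\leq B_\sigma\leq n\Sigma^2$
and
\begin{equation*}
\dE[B_\sigma\mid\cM]=\frac{n-1}{2}\,(\Sigma^2-\zeta_{(2)}^2)
\geq\frac{n-1}{4}\,\Sigma^2 .
\end{equation*}
So $B_\sigma\geq n\Sigma^2/8$ with conditional probability at least $c$. By
Bonami's lemma \cite[Ch.~9]{OD}, a polynomial $P$ of degree three in
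independent signs satisfies $\dE[P^4]\leq9^3\,\dE[P^2]^2$. The Paley-Zygmund
inequality applied to $P^2$ concludes.
\end{proof}

When $p=1$ and $\theta=\pm1$, we take $\zeta_t=\theta^t\eps_t$. This sequence
has the same law as the noise, and $X_t=\theta^tS_t$. Using \eqref{Good}, we
get
\begin{equation}\label{dU}
\hu=\theta\,\frac QW=\OP\Big(\frac1n\Big),\qquad
d_t=-\theta^t\,\frac{Q\,S_{t-1}}{W},\qquad
\max_t|d_t|=\OP\Big(\frac\Sigma n\Big).
\end{equation}
Finally, under (T$_\nu$) with $\nu<2$, integration of the tail gives, for
$0<\gamma<\nu$,
\begin{equation}\label{Trunc}
\dE[\eps_1^2\ind_{\{|\eps_1|\leq x\}}]=o(x^{2-\nu}),\qquad
\dE[|\eps_1|^\gamma\ind_{\{|\eps_1|>x\}}]=o(x^{\gamma-\nu}).
\end{equation}
Truncation at $x=n^{1/\nu}$ then shows that $\Sigma=\oP(n^{1/\nu})$.

\subsection{A comparison lemma}

We borrow from random matrix theory the notation $V\prec V'$. It means that,
for each $\delta>0$, $\dP(|V|>n^\delta V')$ decreases faster than any power of
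$n$, uniformly in the parameters involved. Such a bound holds simultaneously
for polynomially many values of the parameters.

Let $(M_t)_{t\leq n}$ be a martingale in a separable Hilbert space, with
$M_0=0$. Suppose that its increments have norm at most $J$ and that
$\sum_t\dE_{t-1}\|M_t-M_{t-1}\|^2\leq V$, for nonrandom $J$ and $V$. By
\cite[Thm.~3.4]{Pin},
\begin{equation*}
\dP\Big(\max_t\|M_t\|\geq x\Big)\leq2\exp\Big(-\frac{x^2}{2V+2Jx/3}\Big).
\end{equation*}
By stopping, it follows that
\begin{equation}\label{Mart}
\max_t\|M_t\|\prec J+\sqrt V
\end{equation}
as soon as the increments have predictable bounds that are $\prec J$ and the
sum of the conditional variances is $\prec V$.

Let $\cH=L^2(a(x)\dd x)$, with norm $\|\cdot\|$, and let $\|v\|_1=\int|v|a$.
Suppose that $a$ vanishes outside $[-A,A]$ and that $h\leq1$, and put
$I=[-A-1,A+1]$. The function $k(y)=h^{-1/2}\dK((\cdot-y)/h)$ is zero in $\cH$
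unless $y$ is interior to $I$. By (A2) and the Cauchy-Schwarz inequality,
\begin{equation}\label{Ker}
\begin{aligned}
\|k(y)\|&\leq C,&\qquad\|k(y)-k(y')\|^2&\leq C|y-y'|/h,\\
\|k(y)\|_1&\leq C\sqrt h,&\|k(y)-k(y')\|_1&\leq C\sqrt h\,\|k(y)-k(y')\|.
\end{aligned}
\end{equation}
Call an adapted sequence $Y=(Y_t)$ \emph{admissible} if the law of $Y_t$ given
the past has, on $I$, a density bounded by a fixed constant. We then set
\begin{equation*}
\xi_t=k(Y_t)-\dE_{t-1}[k(Y_t)],\qquad
U(Y)=\frac1n\sum_{s\neq t}\langle\xi_s,\xi_t\rangle .
\end{equation*}
The function $\dE_{t-1}[k(Y_t)]$ is $O(\sqrt h)$ uniformly on $[-A,A]$, so that
$\|\xi_t\|^2=\|k(Y_t)\|^2+O(h)$. For $v\in\cH$, the inequalities of Young and
H\"older give
\begin{equation}\label{Xi}
\begin{aligned}
\dE_{t-1}[\langle\xi_t,v\rangle^2]&\leq C\min(h\|v\|^2,\|v\|_1^2),\\
|\langle\xi_t,v\rangle|&\leq C\min(h^{-1/2}\|v\|_1,\sqrt h\,\|v\|_\infty).
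\end{aligned}
\end{equation}
By (A1), $f'$ is bounded, and so $\int\|k(y)\|^2f(y)\dd y=\mu+O(h)$.

Let us check \eqref{IID} under our assumptions. For $Y=\eps$ with its natural
filtration, the above gives $T_n=\mu+U(\eps)+\OP(h+n^{-1/2})$. The degenerate
kernel of $U(\eps)$ is $H(x,y)=\langle k(x),k(y)\rangle+O(h)$, and the scalar
product is bounded and vanishes for $|x-y|>2h$. A change of variables gives
$2\,\dE[H^2]\sim h\tau^2$, where $H$ is evaluated at $(\eps_1,\eps_2)$. Also
$\dE[H^4]=O(h)$, and $G(x,y)=\dE[H(\eps_1,x)H(\eps_1,y)]$ satisfies
$\dE[G^2]=O(h^3)$. Thus $(\dE[G^2]+n^{-1}\dE[H^4])/\dE[H^2]^2\to0$. By
\cite[Thm.~1]{Hall}, this implies that $U(\eps)/\sqrt{2\,\dE[H^2]}$ is
asymptotically standard Gaussian.

\begin{lem}\label{Comp}
Let $Y$ and $Y'$ be admissible for the same filtration, let
$q_t=\dE_{t-1}\|k(Y_t)-k(Y'_t)\|^2$, and fix $0<r<1$. Then
\begin{equation*}
|U(Y)-U(Y')|\;\ind_{\{\sum_tq_t\leq n^{1-r}\}}\prec\sqrt h\,n^{-r/2}.
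\end{equation*}
\end{lem}
\begin{proof}
Replace $Y'_t$ by $Y_t$ from the first time $t$ at which
$q_1+\cdots+q_t>n^{1-r}$. This time is predictable, so we may assume that
$\sum_tq_t\leq n^{1-r}$ always holds. With $\xi_t^\pm=\xi_t\pm\xi'_t$ and
$M_t^\pm=\sum_{s\leq t}\xi_s^\pm$,
\begin{equation*}
n\,(U(Y)-U(Y'))=\sum_t\langle M^-_{t-1},\xi_t^+\rangle
+\sum_t\langle M^+_{t-1},\xi_t^-\rangle .
\end{equation*}
By \eqref{Mart}, $\max_t\|M_t^-\|\prec n^{(1-r)/2}$. The increments of the
first martingale are bounded by $C\|M^-_{t-1}\|$, and by \eqref{Xi} the sum of
their conditional variances is $\prec hn^{2-r}$. Since $nh\to\infty$, this
martingale is $\prec\sqrt h\,n^{1-r/2}$.

For a fixed $v$, \eqref{Mart} and \eqref{Xi} give
$\max_t|\langle M_t^+,v\rangle|\prec\sqrt n\,\|v\|_1$. Apply this to
$v=k(y)-k(y')$, with $y,y'$ in a grid of $I$ that contains the endpoints and
has mesh of order $n^{-10}$. By \eqref{Ker} and $\|M_t^+\|\leq Cn$, the adapted
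variables
\begin{equation*}
R_t=\sup_{y,y'\in\dR}
\frac{|\langle M_t^+,k(y)-k(y')\rangle|}{\|k(y)-k(y')\|+n^{-1}}
\end{equation*}
satisfy $\max_tR_t\prec\sqrt{nh}$. The increments of the second martingale are
bounded by $CR_{t-1}$, and their conditional variances by
$2R_{t-1}^2(q_t+n^{-2})$. By \eqref{Mart}, it is also
$\prec\sqrt h\,n^{1-r/2}$.
\end{proof}

\subsection{An expansion of the statistic}

Let $\psi(x)=\max(-1,\min(1,x))$. With any real numbers $d_1,\ldots,d_n$ we
associate
\begin{equation*}
\Delta=\frac1n\sum_tf(\cdot-d_t)-f,\qquad
m_j=\frac1n\sum_t\psi(d_t)^j,\qquad \lambda=|m_1|+m_2 .
\end{equation*}
We write $\Delta_n$ and $\lambda_n$ when $d_t=\widehat\eps_t-\eps_t$. The
function $v_d=f(\cdot-d)-f+\psi(d)f'$ satisfies
$\|v_d\|_\infty\leq C\psi(d)^2$, and
\begin{equation}\label{Del}
\Delta=-m_1f'+\frac1n\sum_tv_{d_t},\qquad\|\Delta\|_\infty\leq C\lambda .
\end{equation}

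\begin{lem}\label{Drift}
We have $\|\dK_h*\Delta\|\leq C\lambda$. Under \textup{(A3)}, we also have
$\|\dK_h*\Delta\|\geq c\lambda$ for large $n$, uniformly in $d_1,\ldots,d_n$.
\end{lem}
\begin{proof}
The upper bound follows from \eqref{Del}. Under (A3), choose $r>0$ such that
$f''\leq-c$ on $[-2r,2r]$. Being Lipschitz and integrable, $f$ vanishes at
infinity. So there is $0<s<r/2$ such that $a\geq c$ on $[-s,s]$ and
$\min_{[-s,s]}f>\sup_{|x|\geq r/2}f(x)$. The even function
$g(d)=\int_{-s}^sf(x-d)\dd x$ satisfies $g''\leq-c$ on $[-r,r]$ and
$g\leq g(0)-c$ elsewhere. Hence $g(0)-g(d)\geq c\,\psi(d)^2$. With \eqref{Del},
this gives
\begin{equation*}
-\int_{-s}^s\Delta\geq c\,m_2,\qquad
\int_0^s\Delta=m_1(f(0)-f(s))+O(m_2).
\end{equation*}
One of these two integrals therefore has modulus at least $c\lambda$. Replacing
$\Delta$ by $\dK_h*\Delta$ changes them by at most
$Ch\|\Delta\|_\infty\leq Ch\lambda$, and the Cauchy-Schwarz inequality
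concludes.
\end{proof}

\begin{prop}\label{Exp}
Assume that $\dE|\eps_1|^\gamma<+\infty$ for some $0<\gamma\leq1$.
\begin{itemize}
\item[(i)] In the stable and unstable cases, under \textup{(A3)} and for every
$\delta>0$, we have $\hT^{1/2}\geq c\sqrt{nh}\,\lambda_n-n^\delta$ with high
probability.
\item[(ii)] In the stable case, and in the unstable case if
\textup{(T$_\nu$)} holds for some $\nu>1$,
\begin{equation}\label{Expansion}
\hZ=N_n+\rho_n^{-2}\,\|\dK_h*\Delta_n\|^2+\oP(1+\lambda_n/\rho_n),
\end{equation}
where $N_n$ is defined on an enlarged probability space and
$N_n\cvgl\cN(0,\tau^2)$.
\end{itemize}
\end{prop}
\begin{proof}
As is usual for residual processes (see \cite{LW}), we first replace $\hu$ by a
deterministic $u\in[-1,1]^p$.

\smallskip
\emph{Step 1: the filtration.} Let $b=A+2$ for the unstable case of (ii), and
$b=+\infty$ otherwise. Let $\cG$ be generated by the variables
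$\eps_t^0=\eps_t\ind_{\{|\eps_t|>b\}}$, $t\leq n$. Let $(\omega_t)$ be i.i.d.\
uniform variables independent of the noise, and set
\begin{equation*}
\cF_t=\cG\vee\sigma(\eps_s,\omega_s\,;\,s\leq t),\qquad
w_t=\ind_{\{|\eps_t|\leq b\}}/\dP(|\eps_1|\leq b).
\end{equation*}
Put $d_t(u)=-u^T\Phi_{t-1}$ if $b=+\infty$, and $d_t(u)=\psi(-uX_{t-1})$ if
$b=A+2$. In both cases the law of $Y_t(u)=\eps_t+d_t(u)$ given $\cF_{t-1}$ has
the density $w_tf(\cdot-d_t(u))$ on $I$. So $Y(u)$ is admissible. By the moment
assumption, there is a constant $N$ such that
$\Omega_n=\{\max_{t\leq n}|\Phi_t|\leq n^N\}$ holds with high probability.

\smallskip
\emph{Step 2: a fixed $u$.} Let $T$ be the statistic computed from $Y(u)$, and
let $\Delta$ and $\lambda$ be associated with the $d_t(u)$. Then
$T=\|M+D+D'\|^2$, where
\begin{gather*}
M=\frac1{\sqrt n}\sum_t\xi_t,\qquad D=\sqrt{nh}\,\dK_h*\Delta,\qquad
D'=\sqrt{nh}\,\dK_h*\Delta',\\
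\Delta'=\frac1n\sum_t(w_t-1)f(\cdot-d_t(u)).
\end{gather*}
In the natural filtration of the noise, $w_t-1$ is a bounded martingale
difference and $d_t(u)$ is predictable. So \eqref{Mart} gives
\begin{equation}\label{Wt}
\|\Delta'\|_{L^2(I)}+\Big|\frac1n\sum_t(w_t-1)\Big|
+\Big|\frac1n\sum_t(w_t-1)\psi(d_t(u))\Big|\prec n^{-1/2}.
\end{equation}
In particular $\|D'\|\prec\sqrt h$. Since $\|M\|\prec1$ by \eqref{Mart}, we get
\begin{equation}\label{Crude}
\sqrt T-\|D\|\prec1 .
\end{equation}
We now expand the square. First, $\|D\|\leq C\sqrt{nh}\,\lambda$ yields
\begin{equation*}
\|D+D'\|^2-\|D\|^2\prec h(1+\sqrt n\,\lambda).
\end{equation*}
Next, $\|M\|^2=U(Y(u))+n^{-1}\sum_t\|k(Y_t(u))\|^2+O(h)$. The average of the
conditional means of the bounded variables $\|k(Y_t(u))\|^2$ is
$\int_I\|k(y)\|^2(f+\Delta+\Delta')(y)\dd y$. By \eqref{Mart}, \eqref{Del} and
\eqref{Wt},
\begin{equation*}
\|M\|^2-U(Y(u))-\mu\prec h+n^{-1/2}+\lambda .
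\end{equation*}
For the cross term, \eqref{Mart} and \eqref{Xi} give
$\langle M,v\rangle\prec\sqrt h\,\|v\|_\infty$ for each fixed $v$. The map
$d\mapsto v_d$ is Lipschitz for the uniform norm, and $\|M\|\leq C\sqrt n$.
Using a grid of mesh $n^{-10}$, we obtain
$\langle M,\dK_h*v_d\rangle\prec\sqrt h\,(\psi(d)^2+n^{-1})$ simultaneously for
all $|d|\leq pn^N$. Moreover
\begin{equation*}
\Delta+\Delta'=\Big(\frac1n\sum_t(w_t-1)\Big)f
-\Big(\frac1n\sum_tw_t\psi(d_t(u))\Big)f'+\frac1n\sum_tw_tv_{d_t(u)} .
\end{equation*}
With \eqref{Wt}, this gives
$\langle M,D+D'\rangle\ind_{\Omega_n}\prec h(1+\sqrt n\,\lambda)$. Since
$h\sqrt n\to\infty$, the three estimates combine into
\begin{equation}\label{Fixed}
\big(T-\mu-U(Y(u))-\|D\|^2\big)\ind_{\Omega_n}\prec h(1+\sqrt n\,\lambda)
=\sqrt h\,\big(\sqrt h+h^{1/4}\lambda/\rho_n\big).
\end{equation}

\smallskip
\emph{Step 3: the estimated parameter.} The bounds \eqref{Crude} and
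\eqref{Fixed} hold simultaneously on a grid of $[-1,1]^p$ of mesh $n^{-N-10}$.
Let $u_n$ be the grid point closest to $\hu$. We have $\hu=\oP(1)$ by
Proposition \ref{LSS} and \eqref{dU}. When $b=A+2$ we may assume that
$1<\nu<2$, and then $\max_t|d_t|=\oP(n^{1/\nu-1})$, so the clipping by $\psi$
is inactive. In all cases $\max_t|d_t(u_n)-d_t|\leq Cn^{-10}$ with high
probability. By \eqref{Ker}, replacing $d_t(u_n)$ by $d_t$ then changes $T$,
$\|D\|^2$ and $\lambda$ by $O(n^{-3})$.

Now (i) follows from \eqref{Crude} and Lemma \ref{Drift}. Since
$nh=\sqrt h\,\rho_n^{-2}$, \eqref{Fixed} gives \eqref{Expansion} with
$N_n=U(Y(u_n))/\sqrt h$. At $u=0$, \eqref{Fixed} and \eqref{IID} show that
$U(Y(0))/\sqrt h\cvgl\cN(0,\tau^2)$, for both values of $b$. Lemma \ref{Comp}
also holds simultaneously on the grid. It is therefore enough to find an
admissible sequence $\eta$, not depending on $u$, such that $U(\eta)$ has the
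law of $U(Y(0))$ and
\begin{equation}\label{Goal}
\frac1n\sum_tq_t(u_n)=\OP(n^{-c}),\quad\text{where}\quad
q_t(u)=\dE_{t-1}\|k(Y_t(u))-k(\eta_t)\|^2 .
\end{equation}

\smallskip
\emph{Step 4: the stable case.} Take $\eta=\eps$. By \eqref{Ker},
$q_t(u)\leq C(|u|\,|\Phi_{t-1}|/h)^\gamma$. As $x\mapsto x^\gamma$ is
subadditive, $\dE|\Phi_t|^\gamma\leq C$. By Proposition \ref{LSS}, the average
in \eqref{Goal} is $\OP((h\sqrt n)^{-\gamma})$, which is enough since
$\kappa<1/2$.

\smallskip
\emph{Step 5: the unstable case.} Define $S^0_t$, $Q^0$, $W^0$, $\Sigma_0$ and
$d_t^0$ from $(\eps_t^0)$ by the formulas that define $S_t$, $Q$, $W$, $\Sigma$
and $d_t$ from $(\eps_t)$ in \eqref{dU}, with $d_t^0=0$ if $W^0=0$. These
variables are $\cG$-measurable. As $f$ is positive, $\Sigma_0^2\geq cn$ with
high probability. Moreover $0\leq\Sigma^2-\Sigma_0^2\leq nb^2$ and
$\max_t|S_t-S_t^0|=\OP(\sqrt n)$. It follows that
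\begin{equation*}
\max_t\frac{|S_t-S_t^0|}{\Sigma}+\frac{|Q-Q^0|}{\Sigma^2}
+\frac{|W-W^0|}{n\Sigma^2}=\OP\Big(\frac{\sqrt n}{\Sigma}\Big).
\end{equation*}
By Proposition \ref{LSU}(i), applied to both sequences, $n\Sigma^2/W$ and
$n\Sigma^2/W^0$ are $\OP(1)$. Hence
\begin{equation}\label{Freeze}
\max_t|d_t-d_t^0|=\frac\Sigma n\,\OP\Big(\frac{\sqrt n}{\Sigma}\Big)
=\OP(n^{-1/2}).
\end{equation}

Given $\cG$, the $\eps_t$ such that $|\eps_t|\leq b$ are independent, with
density $f_b=f\ind_{[-b,b]}/\dP(|\eps_1|\leq b)$. This density has bounded
variation, so $\int|f_b(\cdot-d)-f_b|\leq C|d|$. For these $t$, maximal
coupling provides a function $\eta_t$ of $(\eps_t,\omega_t,d_t^0)$ which has
density $f_b$ given $\cF_{t-1}$ and satisfies
\begin{equation*}
\dP(\eta_t\neq\eps_t+d_t^0\mid\cF_{t-1})\leq C|d_t^0| .
\end{equation*}
For the other $t$, let $\eta_t=\eps_t$. In that case $k(\eta_t)=k(Y_t(u))=0$.
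The sequence $\eta$ is admissible, and it has the same law as $\eps$ given
$\cG$. Both $k(\eta_t)$ and $k(\eps_t)$ have conditional mean
$w_t\sqrt h\,\dK_h*f$, so $U(\eta)$ has the law of $U(Y(0))$. Finally,
\eqref{Ker} gives
\begin{equation*}
q_t(u)\leq C\big(|d_t(u)-d_t^0|/h+|d_t^0|\big).
\end{equation*}
By \eqref{Freeze}, the average in \eqref{Goal} is
$\OP(n^{\kappa-1/2}+n^{1/\nu-1})$, as required.
\end{proof}

\begin{cor}\label{Crit}
In the setting of Proposition \ref{Exp}\textup{(ii)}, the convergence
\eqref{CLT} holds if $\lambda_n=\oP(\rho_n)$. Under \textup{(A3)} this
condition is also necessary, and $\hZ\cvgp+\infty$ along any subsequence on
which $\lambda_n/\rho_n\cvgp+\infty$.
\end{cor}
\begin{proof}
Sufficiency follows from \eqref{Expansion} and Lemma \ref{Drift}. Under (A3)
they give $\hZ\geq N_n+c(\lambda_n/\rho_n)^2-\oP(1)$ with high probability,
which proves the last claim. If \eqref{CLT} holds, then $\hZ$ and $N_n$ have
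the same limit law. So the nonnegative variable
$\arctan(N_n+c(\lambda_n/\rho_n)^2)-\arctan(N_n)$ has expectation tending to
zero. As $(N_n)$ is tight, $\lambda_n/\rho_n\cvgp0$.
\end{proof}

\section{Proofs of the main results}\label{AppB}

\subsection{Stable case - Proof of Theorem \ref{ThmS}}\label{SecS}

Write $\nu=\nus$, so that $\nu<1$ and $\rho_n\asymp n^{-\nu/2}$.

\smallskip
\emph{Proof of \textup{(i)}.} Assume (T$_\nu$) and fix $0<\gamma<\nu$. Split
the noise as $\eps_t=\eps'_t+\eps''_t$, where
$\eps'_t=\eps_t\ind_{\{|\eps_t|\leq\sqrt n\}}$. By linearity
$\Phi_t=\Phi'_t+\Phi''_t$. Put $d'_t=-\hu^{\,T}\Phi'_{t-1}$ and
$d''_t=-\hu^{\,T}\Phi''_{t-1}$. Since $\eps'_t$ is centered, \eqref{Trunc}
gives, uniformly in $t$,
\begin{equation*}
\dE|\Phi'_t|^2=o(n^{1-\nu/2}),\quad
\dE\Big|\sum_s\Phi'_{s-1}\Big|^2=o(n^{2-\nu/2}),\quad
\dE|\Phi''_t|^\gamma=o(n^{(\gamma-\nu)/2}).
\end{equation*}
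For all real $x$ and $y$, we have
$|\psi(x+y)-x|+\psi(x+y)^2\leq C(x^2+|y|^\gamma)$. As $\hu=\OP(n^{-1/2})$,
\begin{equation*}
\lambda_n\leq\Big|\frac1n\sum_td'_t\Big|
+\frac Cn\sum_t\big(|d'_t|^2+|d''_t|^\gamma\big)
=\oP(n^{-1/2-\nu/4}+n^{-\nu/2})=\oP(\rho_n),
\end{equation*}
and Corollary \ref{Crit} applies.

This covers (P$_\alpha$) for $\alpha>\nu$. If $\alpha\leq\nu$, take
$\gamma=4\alpha/5$. By subadditivity, $\dE|\Phi_t|^\gamma\leq C$ and
$\dE|\sum_t\Phi_{t-1}\eps_t|^\gamma\leq Cn$. Also
$\Sigma^{-2}\leq(\max_t|\eps_t|)^{-2}=\OP(n^{-2/\alpha})$. Proposition
\ref{LSS} then gives $\hu=\OP(n^{1/\gamma-2/\alpha})$. Hence
\begin{equation*}
\lambda_n\leq\frac2n\sum_t|d_t|^\gamma=\OP(n^{-3/5})=\oP(\rho_n).
\end{equation*}

\smallskip
\emph{Proof of \textup{(ii)} and \textup{(iii)}.} Let $x_1$ be a large integer
and $x_{j+1}=2^{x_j}$. Put $\varpi_j=\ell_jx_j^{-\nu}$, with $\ell_j=1$ for
(ii) and $\ell_j=\ln x_j$ for (iii). Let $\eps_t=g_t+J_t$, where $g_t$ is
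standard Gaussian and $J_t$ is independent of $g_t$, with
\begin{equation*}
\dP(J_t=x_j)=\dP(J_t=-x_j)=\varpi_j/2\quad(j\geq1),\qquad
\dP(J_t=0)=1-\sum_j\varpi_j .
\end{equation*}
Assumption (A1) holds. In case (ii),
$\dP(|J_1|>x)=\sum_{x_j>x}x_j^{-\nu}=O(x^{-\nu})$. In case (iii),
$\sum_j\varpi_jx_j^\gamma<+\infty$ for $\gamma<\nu$. As $x_1\to\infty$, $f$ and
$f''$ converge uniformly to the Gaussian density and its second derivative.
Since $f$ is even, (A3) holds for $x_1$ large enough.

We work along the subsequence $n=x_j^2$, on which
$\varpi_j\asymp\ell_j\rho_n$. We first show that the estimator is no more
accurate than with a Gaussian noise:
\begin{equation}\label{Slow}
(\sqrt n\,|\hu|)^{-1}=\OP(1).
\end{equation}
Since $n\sum_{i>j}\varpi_i\to0$, we may replace $J_t$ by
$J_t\ind_{\{|J_t|\leq x_j\}}$. The modified noise has variance
$\sigma^2\sim\varpi_jx_j^2$ and fourth moment equivalent to
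$\sigma^4/\varpi_j$. As $n\varpi_j\to\infty$, Chebyshev's inequality gives
$\Sigma^2/(n\sigma^2)\cvgp1$. So $G_n/(n\sigma^2)\cvgp\Gamma$ by Proposition
\ref{LSS}. Consider the martingale
$\sum_tX_{t-1}\eps_t/(\sqrt n\,\sigma^2)$. The sum of its conditional variances
converges in probability to $\Gamma_{11}>0$. Since
$\dE[X_t^4]\leq C\,\dE[\eps_1^4]$, the sum of the fourth moments of its
increments is $O(1/(n\varpi_j^2))=O(n^{\nu-1})$, which tends to zero. By the
martingale central limit theorem \cite[Cor.~3.1]{HH}, it converges in law to
$\cN(0,\Gamma_{11})$. As $\sum_tX_{t-1}\eps_t$ is the first coordinate of
$G_n\hu$, \eqref{Slow} follows.

Next we count the spoiled residuals. Call $s\in(p,n-p]$ \emph{isolated} if
$|J_s|=x_j$ and $|J_t|<x_j$ for $0<|t-s|<p$. The expected number of pairs of
shocks of size $x_j$ at distance less than $p$ is $O(n\varpi_j^2)$. So, with
high probability, there are at least $n\varpi_j/2$ isolated indices. Also
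$x_{j-1}+\max_t|g_t|=\OP(\ln n)$. The autoregressive equation gives
\begin{equation*}
d_t-\sum_{i=1}^p\theta_id_{t-i}=-\sum_{i=1}^p\hu_i\,\eps_{t-i},\qquad p<t\leq n .
\end{equation*}
Choose $i$ such that $|\hu_i|$ is maximal, and take $t=s+i$ with $s$ isolated.
With high probability, for all such $s$, the right-hand side has modulus at
least $|\hu_i|x_j/2$. One of $|d_t|,\ldots,|d_{t-p}|$ is then at least
$c\sqrt n\,|\hu|$. Each index is obtained in this way from at most $p+1$ values
of $s$. Therefore, with high probability,
\begin{equation*}
\lambda_n\geq m_2\geq c\,\varpi_j\min(1,n|\hu|^2)
\geq c\,\ell_j\,\rho_n\min(1,n|\hu|^2).
\end{equation*}
By \eqref{Slow}, $\lambda_n/\rho_n$ does not tend to zero in probability in
case (ii), and it tends to infinity in probability in case (iii). Corollary
\ref{Crit} concludes. \qed

\subsection{Purely explosive case - Proof of Theorem \ref{ThmE}}\label{SecE}

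\emph{Sufficiency.} As in \cite{LN,LNP}, we show that only the last few
residuals differ noticeably from the noise. Choose $\beta>0$ such that
$|C_\theta^{-j}|\leq C\de^{-2\beta j}$, and let $m=n^{1/5}$. Finitely many
intervals $[x,x^2]$ with $x\geq m$ cover $[m,m+\beta n]$, and their number does
not depend on $n$. So (T$_{\ln}$) gives
\begin{equation*}
\sum_{j=0}^n\dP(\ln|\eps_1|>m+\beta j)\leq\dP(\ln|\eps_1|>m)
+\frac1\beta\int_m^{m+\beta n}\dP(\ln|\eps_1|>y)\dd y\longrightarrow0 .
\end{equation*}
Thus, with high probability, $|\eps_t|\leq\de^{m+\beta\min(t,n-t)}$ for all
$t\leq n$. Put
\begin{equation*}
\Psi_t=C_\theta^{-t}\Phi_t=\sum_{s\leq t}C_\theta^{-s}e_1\eps_s,\qquad
V_t=C_\theta^{-n}\Phi_{t-1}=C_\theta^{-(n-t+1)}\Psi_{t-1}.
\end{equation*}
On the above event, $|\Psi_t|\leq C\de^m$, $|V_t|\leq C\de^{m-2\beta(n-t)}$ and
$|\sum_tV_t\eps_t|\leq C\de^{2m}$.

Given $\eps_2,\ldots,\eps_n$, the determinant of the matrix
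$(V_n,\ldots,V_{n-p+1})$ is a polynomial of degree $p$ in $\eps_1$. Its leading
coefficient is $\det(C_\theta^{-2}e_1,\ldots,C_\theta^{-p-1}e_1)$, which is not
zero because $\pi_0,\ldots,\pi_{p-1}$ is a basis. Its modulus can be less than
$\de^{-m}$ only if $\eps_1$ lies within $C\de^{-m/p}$ of one of its roots.
Since $f$ is bounded, this has vanishing probability. With high probability,
the smallest singular value of the matrix is therefore at least $c\de^{-pm}$,
and
\begin{equation*}
|d_t|=\Big|V_t^T\Big(\sum_sV_sV_s^T\Big)^{-1}\sum_sV_s\eps_s\Big|
\leq C\de^{(2p+3)m-2\beta(n-t)} .
\end{equation*}
So $|d_t|\leq\de^{-m}$ except for $O(m)$ indices. By \eqref{Ker},
\begin{equation}\label{Close}
\frac1{\sqrt n}\sum_t\|k(\widehat\eps_t)-k(\eps_t)\|
=\OP\Big(\frac m{\sqrt n}+\sqrt{\frac nh}\,\de^{-m/2}\Big)=\oP(\sqrt h).
\end{equation}
The left-hand side bounds $|\hT^{1/2}-T_n^{1/2}|$, and $T_n=\OP(1)$. Hence
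\eqref{IID} implies \eqref{CLT}.

\smallskip
\emph{Necessity.} Let $p=1$ and $\beta=\ln|\theta|$, and suppose that
(T$_{\ln}$) fails. Four intervals of the form $[z,z^{5/4}]$ cover $[x,x^2]$. So
$\int_z^{z^{5/4}}\dP(\ln|\eps_1|>y)\dd y\geq c$ along a sequence
$z\to\infty$. Take $n=\lceil z^{5/4}/\beta\rceil$ and
$F=\sum_{j=0}^{n-1}\theta^{-j}\eps_{n-j}$. Then
\begin{equation*}
\sum_{j=0}^{n-1}\dP(|\theta^{-j}\eps_{n-j}|>\de^z)
\geq\frac1\beta\int_z^{z+\beta n}\dP(\ln|\eps_1|>y)\dd y\geq c .
\end{equation*}
By L\'evy's inequality for independent symmetric variables,
\begin{equation*}
\dP(|F|>\de^z)\geq\tfrac12\,\dP\Big(\max_j|\theta^{-j}\eps_{n-j}|>\de^z\Big)\geq c .
\end{equation*}

We now use the classical approximation of an explosive path by a geometric
sequence \cite{And}. Since $\dP(\ln|\eps_1|>x)=o(1/x)$, we have
$\max_t|\eps_t|\leq|\theta|^{n/10}$ with high probability. Since $f$ is
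bounded, $|\Psi_n|\geq1/n$ with high probability. On these events
$|F|\leq C|\theta|^{n/10}$ and
$X_{t-1}=\theta^{t-1}\Psi_n+O(|\theta|^{n/10})$, so that
\begin{equation*}
y_t:=\frac{X_{t-1}}{\theta^{n-1}\Psi_n}=\theta^{t-n}+O(n|\theta|^{-9n/10}).
\end{equation*}
It follows that, uniformly in $t$,
\begin{equation*}
d_t=-y_t\,\frac{\sum_sy_s\eps_s}{\sum_sy_s^2}
=-(1-\theta^{-2})\,\theta^{t-n}F+o(1/n).
\end{equation*}
Suppose also that $|F|>\de^z$, and put $m=\beta^{-1}\ln|F|$. Then
$cn^{4/5}\leq m\leq n/2$. We have $|d_t|\leq1/n$ when $n-t>m+C\ln n$, and
$|d_t|\geq2n$ when $n-t<m-C\ln n$.

Let $\phi_0$ be a nonzero Lipschitz function with values in $[0,1]$, supported
in an interval on which $a\geq c$. Put $\phi(y)=\int\phi_0(x)\dK_h(x-y)\dd x$.
This function is Lipschitz uniformly in $n$, it vanishes outside $I$, and
$\int\phi f\geq c$. When $|d_t|\geq2n$, we have
$\phi(\widehat\eps_t)\leq\ind_{\{|\eps_t|\geq n\}}$. Hence
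\begin{equation*}
\sum_t\big(\phi(\widehat\eps_t)-\phi(\eps_t)\big)
\leq\sum_{t>n-m}\big(\ind_{\{|\eps_t|\geq n\}}-\phi(\eps_t)\big)+C\ln n
\leq-cm+\OP(\sqrt n),
\end{equation*}
where Kolmogorov's maximal inequality makes the last bound uniform in $m$. On
the other hand, by the Cauchy-Schwarz inequality,
\begin{equation*}
\Big|\frac1n\sum_t\phi(\widehat\eps_t)-\int_\dR\phi f\Big|
=\Big|\int_\dR\phi_0\,(\widehat f_n-\dK_h*f)\Big|
\leq C\Big(\frac{\hT}{nh}\Big)^{1/2}.
\end{equation*}
Since $\sum_t\phi(\eps_t)=n\int\phi f+\OP(\sqrt n)$, we obtain
$\hT\geq c\,h\,n^{3/5}$ with probability bounded away from zero along the
subsequence. As $hn^{3/5}\to\infty$, \eqref{CLT} fails. \qed

\subsection{Unstable case - Proofs of Theorem \ref{ThmU} and Proposition
\ref{PropU}}\label{SecU}

Let $j=1$ if $\theta=1$, and $j=2$ if $\theta=-1$. By the definition of
$\nu_\theta$,
\begin{equation*}
n^{j(1/\nu_\theta-1)}\asymp\rho_n .
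\end{equation*}

\emph{Sufficiency.} Under (T$_{\nu_\theta}$), we have
$\Sigma=\oP(n^{1/\nu_\theta})$, and $\max_t|d_t|=\OP(\Sigma/n)=\oP(1)$ by
\eqref{dU}. For $\theta=1$, this gives $\lambda_n=\OP(\Sigma/n)=\oP(\rho_n)$.
For $\theta=-1$, summing $X_t+X_{t-1}=\eps_t$ shows that
$2\sum_tX_{t-1}=\sum_t\eps_t-X_n=\OP(\Sigma)$. This is the compensation
observed in \cite{LNP}. Since $\hu=\OP(1/n)$, it yields
\begin{equation}\label{Alt}
m_1=\OP(\Sigma/n^2).
\end{equation}
As $m_2=\OP(\Sigma^2/n^2)$, we again have $\lambda_n=\oP(\rho_n)$. Corollary
\ref{Crit} applies in both cases.

\smallskip
\emph{Necessity.} On the event \eqref{Good}, formula \eqref{dU} shows that
$\max_td_t^2\leq R^2\,n^{-1}\sum_td_t^2$. If $\max_t|d_t|>1$, then
$\psi(d_t)^2\geq d_t^2/\max_sd_s^2$, and so $m_2\geq R^{-2}$. Otherwise
$m_2=Q^2/(nW)$ and, for $\theta=1$, $|m_1|=|QL|/(nW)$. Thus, on \eqref{Good},
\begin{equation}\label{Low}
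\lambda_n\geq\min(R^{-2},E_j),\qquad\text{where}\quad
E_1=\frac{|QL|}{nW},\quad E_2=\frac{Q^2}{nW}.
\end{equation}
On the same event, $W\leq Rn\Sigma^2$ and $|L|\leq\sqrt R\,n\Sigma$. Choose $R$
so large that the intersection of \eqref{Good} with the event of Proposition
\ref{LSU}(ii) has conditional probability at least $c$. On this intersection,
$|Q|\geq c\,\zeta_{(2)}\Sigma$ and $E_j\geq c\,(\zeta_{(2)}/n)^j$.

Now let $\nu>1$ be such that (T$_\nu$) fails. Then
$n\,\dP(|\eps_1|>n^{1/\nu})\geq c$ along a subsequence, and so
$\dP(\zeta_{(2)}>n^{1/\nu})\geq c$. This event belongs to $\cM$. Therefore,
along the subsequence,
\begin{equation}\label{Fail}
\dP\big(\lambda_n\geq c\,n^{j(1/\nu-1)}\big)\geq c .
\end{equation}
Suppose that (T$_{\nu_\theta}$) fails. If (T$_\nu$) holds for some $\nu>1$,
then Corollary \ref{Crit} is available, and \eqref{Fail} with $\nu=\nu_\theta$
rules out \eqref{CLT}. Otherwise \eqref{Fail} holds with $\nu=8/7$, so that
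$\dP(\lambda_n\geq cn^{-1/4})\geq c$ along a subsequence. Since
$\sqrt{nh}\,n^{-1/4}$ grows like a positive power of $n$, Proposition
\ref{Exp}(i) shows that $(\hT)$ is not tight. This proves Theorem \ref{ThmU}.
\qed

\smallskip
\emph{Proof of Proposition \ref{PropU}.} By \eqref{FCLT} and the continuous
mapping theorem,
\begin{equation*}
\big(n^{-2/\alpha}Q,\ n^{-1-1/\alpha}L,\ n^{-1-2/\alpha}W\big)
\cvgl(\cQ,\cL,\cW).
\end{equation*}
These limits are almost surely nonzero. Indeed $\cL$ has a nondegenerate stable
law, and $\cW\geq\cL^2$. Order the jumps of $\cS$ by decreasing modulus, and
call the first one $J$. Each jump has a conditional law without atoms, given
the smaller ones. Applied to the second jump, this gives $\cS(1)-J\neq0$ almost
surely. Given the smaller jumps, $\cQ$ is an affine function of $J$ with slope
$\cS(1)-J$. So $\cQ\neq0$ almost surely.

It follows that $n^{j(1-1/\alpha)}E_j$ converges in law to an almost surely
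positive variable. Recall that the probability of \eqref{Good} can be made
arbitrarily close to one. If $\alpha\leq1$, \eqref{Low} gives
$1/\lambda_n=\OP(1)$, and Proposition \ref{Exp}(i) shows that
$\hZ\cvgp+\infty$. If $1<\alpha<\nu_\theta$, it gives
$\lambda_n/\rho_n\cvgp+\infty$, and Corollary \ref{Crit} leads to the same
conclusion.

In the latter case $\max_t|d_t|=\oP(1)$. Taylor's formula gives, uniformly on
$I$,
\begin{equation*}
\Delta_n=-m_1f'+\tfrac12\,m_2f''+\oP(m_2),
\end{equation*}
where $m_2=Q^2/(nW)$ with high probability. For $\theta=1$, the term
$m_1=-QL/(nW)$ is of order $n^{1/\alpha-1}$ and dominates $m_2$. For
$\theta=-1$, $m_1=\OP(n^{1/\alpha-2})$ as in \eqref{Alt}, and $m_2$ dominates.
Moreover $\dK_h*f'\to f'$ and $\dK_h*f''\to f''$ in $\cH$. By
\eqref{Expansion} and Lemma \ref{Drift},
$\hT-\mu=nh\,\|\dK_h*\Delta_n\|^2(1+\oP(1))$. The two limits follow. \qed

\subsection{The unsmoothed statistic - Proof of Remark \ref{RemTilde}}
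\label{SecTilde}

To pass from $\hT$ to $\tT$, one adds the deterministic function
$D_0=\sqrt{nh}\,(\dK_h*f-f)$ inside the norm. If $\int x\dK(x)\dd x=0$ and
$\kappa>2/9$, then
\begin{equation*}
\|D_0\|_\infty\leq C\sqrt{nh}\,h^2\leq Ch^{1/4}n^{-c}.
\end{equation*}
In particular $|\tT^{1/2}-\hT^{1/2}|\to0$. So Proposition \ref{Exp}(i) and the
necessity part of Theorem \ref{ThmE} carry over. In Step 2 of the proof of
Proposition \ref{Exp}, the new terms are
\begin{gather*}
\|D_0\|^2\leq C\sqrt h\,n^{-2c},\qquad
\langle M,D_0\rangle\prec\sqrt h\,\|D_0\|_\infty,\\
\langle D+D',D_0\rangle\prec\sqrt h\,n^{-c}\,(1+\lambda/\rho_n).
\end{gather*}
Hence \eqref{Expansion} holds for $\tT$. The first two bounds, which need no
moment, also show that \eqref{IID} holds for the unsmoothed statistic of the
noise. With \eqref{Close}, this gives the sufficiency part of Theorem
\ref{ThmE}. \qed

\end{document}
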